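\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\eqq}{=^?}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Small Overlap Theories and Unification Modulo\\ Random Equations of Large Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we introduce a small overlap condition for sets of equations between terms. It can be checked in polynomial time and requires no ordering, convergence or saturation. Unification modulo such a set is finitary and in NP. It is unitary and solvable in polynomial time if the root symbols of the equations also satisfy the quasi-determinism condition of Lynch and Morawska.

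We also show that the condition is typical when terms are counted by height. Fix a finite signature of maximal arity $a\ge2$, a number $k\ge 2$ of variables and a number of equations, and draw the sides uniformly from the terms of height at most $d$. With probability tending to $1$ as $d$ grows, the condition holds and unification is in P or NP-complete according to an explicit syntactic test. For $a=2$ the test only asks whether some equation has the same root symbol on both sides. For $k\ge a$, almost none of these theories has a finite convergent rewrite system over its signature.
\end{abstract}

\section{Introduction}

No algorithm decides unification modulo an arbitrary finite set of equations. One therefore looks for conditions on the axioms that guarantee an algorithm, and preferably an efficient one. Lynch and Morawska~\cite{LM} found conditions that guarantee polynomial time. Applied to a convergent rewrite system, they require it to be forward-closed and non-subterm-collapsing, and they restrict the root symbols of its rules and of its right-hand-side critical pairs. Suitably reduced systems of this kind are called $LM$-systems.

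Later work showed how demanding these conditions are. In~\cite{GBN} it was shown that dropping any one of them admits theories with NP-hard unification, and that the absence of subterm collapse is undecidable even in the presence of the others. Hono, Galatage, Gero, Narendran and Subburathinam~\cite{Notes} proved that the rules of an $LM$-system cannot overlap at all, and remarked that they knew of no other syntactic criterion for polynomial time. Other general decidability results, such as those for shallow theories~\cite{CHJ}, saturated sets~\cite{Nieuwenhuis} and the finite variant property~\cite{CD,BGLN}, also rest on finite saturated or convergent presentations. Beyond them, polynomial algorithms are known for individual theories such as one-sided distributivity~\cite{MMN}.

We give a second criterion, which allows any number of overlaps provided they are small. Roughly, only subterms of height less than some $h$ may overlap with a side, the higher subterms must be distinguishable from one another, and the leaves must lie deeper than $(k+2)h$, where $k$ bounds the number of variables in an equation. We call such sets of equations \emph{$SO$-theories}. They can be recognized in polynomial time. In Section~4 we show that unification modulo an $SO$-theory is finitary and in NP, and that it is unitary and polynomial if the equations are quasi-deterministic.

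In Section~5 we show that almost all theories are $SO$-theories, in the following sense. We fix a finite signature of maximal arity $a\ge2$, a number $k\ge2$ of variables and a number of equations, and we count sides by height. We then determine the complexity of unification for almost all of these theories. For $a=2$ only one of the Lynch-Morawska conditions turns out to matter: the problem is in P if no equation has the same root symbol on both sides, and NP-complete otherwise. For larger arities there is one further source of hardness. When $k\ge a$, almost none of the theories has a finite convergent rewrite system over its signature, so they cannot be handled by completing them to one.

The idea of bounding overlaps comes from small cancellation theory. Remmers~\cite{Remmers} adapted it to semigroups. Kambites solved the word problem of $C(4)$ monoids in linear time~\cite{Kambites1} and proved that this condition is generic~\cite{Kambites2}. Those results concern the word problem for strings, and we know of no earlier version for unification or for terms with repeated variables. Our algorithm uses the mutation rule of syntactic theories~\cite{KK}, as does~\cite{LM}. Unification in syntactic theories is undecidable in general~\cite{Klay}, so the main point is termination, which we obtain from a counting argument (Lemma~\ref{few}).

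Two limits should be noted. The new criterion does not subsume the old one, since an $LM$-system may have leaves close to the root. For the same reason we make no claim about terms counted by size instead of height.

\section{Notation and Preliminaries}

For the basic notions of rewriting and unification we refer to~\cite{BN,BS}. We write $T(\Sigma,\X)$ for the terms over a finite signature $\Sigma$ and a countably infinite set $\X$ of variables. Variables and constants have height $0$. The \emph{depth} of an occurrence $t|_p$ is the length of $p$. A position $p$ is \emph{common} to two terms if it is a position of both and they carry the same symbol at every proper prefix of $p$.

Throughout, $E$ is a finite set of equations $l\approx r$ between non-variable terms, called the \emph{sides}. Both sides of an equation have the same variables, at least one and at most $k$. Different equations have disjoint variables. The \emph{root pair} of an equation is the unordered pair of its root symbols. An equation is \emph{root-stable} if these are equal, and then we call the symbol \emph{stable}. Following~\cite{Notes}, $E$ is \emph{quasi-deterministic} if no equation is root-stable and no two equations have the same root pair.

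An instance of $E$-unification is a finite system $\Gamma$ of equations $s\eqq t$. Our upper bounds allow $\Gamma$ to contain free function symbols. Our lower bounds use only the symbols of $E$. They rely on Schaefer's theorem~\cite{Schaefer}: for a Boolean relation $\rho$, the satisfiability of $\rho$-constraints on variables and the constants $0,1$ is NP-complete, unless $\rho$ is affine or is closed under $\wedge$, under $\vee$ or under majority. We apply it to
\[
\rho_1=\{0000,0011,0101,1010,1100,1111\},\qquad
\rho_2=\{000,001,011,100,110,111\}.
\]
Neither is affine, as each has six elements. The tuples $0011\wedge0101$ and $0011\vee0101$ are not in $\rho_1$, and $011\wedge110$ and $001\vee100$ are not in $\rho_2$. Both relations contain the zero tuple, so closure under majority would imply closure under $\wedge$. Thus both problems are NP-complete.

\subsection{Guarded Closures}

We need a cautious form of syntactic unification that will be sound modulo $E$. Let $E'$ be a renamed copy of $E$, and write $t'$ for the copy of $t$. Let $G$ be a set of non-variable proper subterms of sides. Its members and their copies are called \emph{guards}.

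Let $S$ be a set of pairs of subterms of $E\cup E'$. Its \emph{closure} is the least equivalence $\sim$ on the subterms of the terms in $S$ that contains $S$ and obeys the following rule:
\begin{quote}
if $f(s_1,\dots,s_n)\sim f(t_1,\dots,t_n)$, and either $f$ is not stable or one of the two terms is a guard, then $s_i\sim t_i$ for all $i$.
\end{quote}
The \emph{class graph} of an equivalence has an edge from the class of each term $f(t_1,\dots,t_n)$ to the class of each $t_i$. We say that $S$ is \emph{refuted} if its closure relates a guard to a non-variable term with a different root (a \emph{clash}), or if the class graph of its closure has a cycle. A set whose closure contains a refuted set is itself refuted.

\section{Small Overlap Conditions}

In this section we define $SO$-theories and describe their free algebras. Given an integer $h\ge1$, a \emph{mark} is an occurrence of a proper subterm of a side that has height at least $h$. Subterms of smaller height are \emph{short}.

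\begin{defn}
$E$ is a \emph{small overlap theory}, or \emph{$SO$-theory}, if there are an integer $h\ge1$ and a set $G$ of guards containing all marks such that the following hold.
\begin{itemize}
\item[(S1)] No side has a short subterm at depth at most $(k+2)h$.
\item[(S2)] If $f(w_1,\dots,w_n)\in G$ and $f(s_1,\dots,s_n)$ is a side, then $\{w_1\sim s_1',\dots,w_n\sim s_n'\}$ is refuted.
\item[(S3)] If $u$ and $v$ are distinct marks, then $\{u\sim v'\}$ is refuted. For every mark $u$, the closure of $\{u\sim u'\}$ contains $x\sim x'$ for every variable $x$ of the equation of $u$.
\end{itemize}
\end{defn}

By (S1) the arguments of a side are marks. By (S3) a mark contains all the variables of its equation, and distinct marks are distinct terms.

The definition can be checked in polynomial time. Closures and refutations are monotone in $G$. Hence there is a largest $G$ satisfying (S2), found by repeatedly deleting the guards that violate it. It then suffices to try each $h$ with this $G$.

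For example, the equation
\[
f(c_1(\cdots c_6(f(x))\cdots))\;\approx\; g(d_1(\cdots d_6(g(x))\cdots))
\]
is an $SO$-theory with $h=2$ and the marks as guards. Each side overlaps itself, so by~\cite{Notes} neither orientation is an $LM$-system.

For the rest of this section and the next, $E$ is an $SO$-theory with a fixed choice of $h$ and $G$. We construct its free algebra by extending partial algebras one element at a time, a method that goes back to Evans~\cite{Evans}.

A \emph{partial algebra} $P$ is a set together with finitely many entries $f(c_1,\dots,c_n)=c$, at most one for each left-hand side. Such an entry makes the tuple $(f,c_1,\dots,c_n)$ a \emph{decomposition} of $c$. We write $t\alpha$ for the value of $t$ under an assignment $\alpha$, if it is defined. If $t=f(t_1,\dots,t_n)$ and all $t_i\alpha$ are defined, the \emph{top} of $t$ under $\alpha$ is the tuple $(f,t_1\alpha,\dots,t_n\alpha)$. Here $t\alpha$ itself need not be defined. We call $P$ \emph{good} if the following hold.
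\begin{itemize}
\item[(G1)] The graph with an edge from $c$ to each $c_i$, for every entry as above, is acyclic. The \emph{rank} of $c$ is the length of the longest path from $c$.
\item[(G2)] Any two distinct decompositions of an element are the tops of the two sides of an equation under one assignment.
\item[(G3)] If one side of an equation is defined under an assignment, then so is the other, with the same value.
\end{itemize}

The first lemma gives the meaning of (S2) and (S3).

\begin{lemma}\label{rigid}
The following hold in a good partial algebra.
\begin{itemize}
\item[(a)] A top of a guard is never a top of a side. Hence a value of a guard has exactly one decomposition.
\item[(b)] If $u,v$ are marks and $u\alpha=v\beta$, then $u=v$, and $\alpha$ and $\beta$ agree on the variables of its equation. Hence a top of a side determines the side and the assignment.
\end{itemize}
\end{lemma}

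\begin{proof}
We begin with an observation. Suppose an assignment gives the two terms of each pair in $S$ the same value, of rank at most $N$. Suppose also that every value of a guard that has rank at most $N$ has only one decomposition. By (G2), a symbol that is not stable is injective. So having the same value is an equivalence that obeys the closure rule, and it contains the closure of $S$. A clash would give the value of a guard two decompositions, and a cycle would contradict (G1). Thus $S$ is not refuted.

For (a), suppose a guard and a side have the same top. Choose this top so that the largest rank $N$ of its elements is minimal. If a value of a guard of rank at most $N$ had two decompositions, then by (G2) the top of that guard would be a top of a side, with elements of rank less than $N$. This is excluded by minimality. So the observation applies and contradicts (S2). The second assertion of (a) follows from the first by (G2).

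Now the observation applies for every $N$, and (b) follows from (S3). For its last assertion, recall that the first argument of a side is a mark.
\end{proof}

We next show that good partial algebras can always be extended. We use two kinds of steps.
\begin{itemize}
\item[(I)] If $f(c_1,\dots,c_n)$ is undefined and $(f,c_1,\dots,c_n)$ is not a top of a side, add a new element with this decomposition.
\item[(II)] If the arguments of both sides of $l\approx r$ are defined under $\alpha$, but $l\alpha$ and $r\alpha$ are not, add a new element whose decompositions are the two tops.
\end{itemize}
Old elements keep their decompositions and ranks, and (G1) and (G2) are preserved. The new element is not an argument of any entry, so the top of a newly defined side must be one of the new decompositions. In step~(I) there is no such side. In step~(II) it is $l$ or $r$ under $\alpha$, by Lemma~\ref{rigid}(b). Thus both steps preserve (G3) as well.

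\begin{lemma}\label{extend}
Let $P$ be good and $c_1,\dots,c_n\in P$. Then $f(c_1,\dots,c_n)$ becomes defined after a finite sequence of steps (I) and (II).
\end{lemma}

\begin{proof}
If the tuple is not a top of a side, one step~(I) suffices. So it is enough to show that both sides of an equation $l\approx r$ can be made defined under any given assignment $\alpha$ in any good partial algebra. We use induction on the largest rank of a value of $\alpha$.

Treat the non-variable proper subterms $t$ of $l$ and $r$ in order of increasing height. Suppose the arguments of $t$ are defined under $\alpha$ and $t$ is not. If the top of $t$ is not a top of a side, apply step~(I).

Otherwise it is the top of a side $s$ under some $\beta$. By Lemma~\ref{rigid}(a), $t$ is not a guard, so it is short. Follow the leftmost branches of $t$ and $s$ together, starting from their first arguments, which have equal values. By (S1) the subterms of $s$ that we meet are marks, so their values have only one decomposition. Hence, as long as the subterm of $t$ is not a variable, it has the same top as the subterm of $s$, and we can continue. We end with a variable $x$ and a mark $u$ of $s$ such that $x\alpha=u\beta$. Every variable of $s$ is a proper subterm of $u$. So all values of $\beta$ have smaller rank than $x\alpha$. By induction $s\beta$ can be made defined, and this defines $t\alpha$.

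When all proper subterms have been treated, either both sides are defined, by (G3), or step~(II) applies.
\end{proof}

We can now describe the free algebra $A=T(\Sigma,\X)/{=_E}$.

\begin{corollary}\label{free}
The algebra $A$ satisfies (G1), (G2) and the conclusions of Lemma~\ref{rigid}. Every element has finite rank and at most two decompositions, and variables have none. In particular $E$ is non-subterm-collapsing, and every symbol that is not stable is injective on $A$.
\end{corollary}

\begin{proof}
Start from the set $\X$ with no entries, and apply Lemma~\ref{extend} repeatedly so that every tuple is eventually treated. The union is a total algebra generated by $\X$. It satisfies $E$ by (G3). A homomorphism into a model of $E$ extends over each step (I) or (II), so the union is free on $\X$ and is isomorphic to $A$. The stated properties pass to the union, because the decompositions of an element never change after it is created.
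\end{proof}

\section{The Unification Problem Modulo SO-Theories}

In this section we give a unification algorithm, bound its running time, and prove two hardness results. By introducing variables we may assume that each equation of $\Gamma$ has the form $x\eqq y$ or $x\eqq f(x_1,\dots,x_n)$. We write $|\Gamma|$ and $|E|$ for total numbers of symbols.

A \emph{cell} is a copy of an equation of $E$ with fresh variables. A \emph{state} consists of finitely many cells and an equivalence $\sim$ on its \emph{nodes}, which are the subterms of $\Gamma$ and the proper subterms of the sides of the cells. Nodes from different cells, or from a cell and $\Gamma$, count as different even if they are ground. The nodes of $\Gamma$ and the short nodes of cells are \emph{plain}, and all other nodes are marks. A plain node has height at most $h$, and its subterms are plain. A \emph{solution} of a state is an assignment into $A$ that gives related nodes equal values.

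The initial state has no cells, and its equivalence is generated by $\Gamma$. The following two rules are applied whenever they have an effect.
\begin{description}
\item[Descend.] Suppose a mark is related to a non-variable plain node. Fail if their roots differ. Otherwise relate their corresponding arguments.
\item[Merge.] Suppose two distinct marks are related. If they are copies of the same mark of $E$, identify their two cells node by node. Otherwise fail.
\end{description}
A state in which neither rule has an effect is \emph{closed}. Thus no class of a closed state contains two marks.

Let $f(s_1,\dots,s_m)$ and $g(t_1,\dots,t_n)$ be related plain nodes. This pair is \emph{resolved} if
\begin{itemize}
\item[(a)] $f=g$ and $s_i\sim t_i$ for all $i$, or
\item[(b)] some cell has sides $f(l_1,\dots,l_m)$ and $g(r_1,\dots,r_n)$, in either order, with $s_i\sim l_i$ and $t_j\sim r_j$ for all $i,j$.
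\end{itemize}
The third rule is applied only in closed states.
\begin{description}
\item[Choose.] Select an unresolved pair. Branch over the ways of resolving it: by adding the relations in (a), if $f=g$, or by adding a new cell and the relations in (b). Fail if there is no way.
\end{description}
A closed state without unresolved pairs is \emph{final}. It \emph{succeeds} if its class graph is acyclic.

We first check that the algorithm is correct, leaving termination for later.

\begin{lemma}\label{correct}
Every successful state yields an $E$-unifier of $\Gamma$, as a directed acyclic graph no larger than the state. If all branches terminate, these unifiers form a complete set.
\end{lemma}

\begin{proof}
In a successful state, assign a term $\sigma[t]$ to each class $[t]$ by recursion on the class graph. If the class contains only variables, take a fresh variable. Otherwise pick a member $f(s_1,\dots,s_m)$ and take $f(\sigma[s_1],\dots,\sigma[s_m])$. Put $x\sigma=\sigma[x]$.

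We show by induction on the class graph that $t\sigma=_E\sigma[t]$ for every node $t$. This is clear for variables and for the picked member $s$. Let $t$ be another non-variable member of its class. Since the state is final, there are two cases. If $s$ and $t$ have the same root and related arguments, then $t\sigma=_Es\sigma$ by induction. Otherwise their arguments are related to those of the sides $l,r$ of a cell, and induction gives $t\sigma=_Er\sigma=_El\sigma=_Es\sigma$. So $\sigma$ unifies $\Gamma$. Every solution of the state is an instance of $\sigma$: send each fresh variable to the value of its class.

It remains to follow a solution of $\Gamma$ along some branch. By Corollary~\ref{free} and Lemma~\ref{rigid}, Descend and Merge preserve solutions and fail only if there are none. The tops of a pair selected by Choose are either equal or, by (G2), the tops of the sides of an equation under one assignment. So the solution extends to one of the branches. By (G1), a final state that has a solution succeeds.
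\end{proof}

The difficulty is that the short nodes of a cell may take part in unresolved pairs, and so cause new cells. Call a cell \emph{active} if one of its marks that has a short argument is related to a non-variable plain node. The \emph{live} nodes are the nodes of $\Gamma$ and the short nodes of active cells. An active cell contributes at most $k$ live variables. The next lemma shows that it uses up more than this.

\begin{lemma}\label{occupy}
In every state reached by the algorithm, a plain node that is related to another node is live. In a closed state, every active cell has $k+1$ marks that are related to $k+1$ distinct live variables.
\end{lemma}

\begin{proof}
We prove the first assertion together with a second invariant: if a mark of depth at least $2$ is related to another node, then its parent is related to a non-variable plain node.

Both hold initially. Choose adds relations among arguments of live nodes and marks of depth $1$. Descend relates the arguments of a live node to those of a mark $u$ that is related to it. If such an argument of $u$ is short, the cell is active. If it is a mark, its parent $u$ is as required. After Merge, a node is related to another node only if one of the nodes it came from was, and a cell that comes from an active cell is active. Thus both invariants are preserved.

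Now consider an active cell in a closed state. Let $u_1,\dots,u_L$ be the marks on the path from depth $1$ to a mark that witnesses activity. By (S1), $L\ge(k+2)h$. By the second invariant, each $u_j$ is related to a non-variable plain node $t$. Suppose $j+h\le L$. Since Descend has no effect, $u_{j+1}$ is related to an argument of $t$, and so on, until we reach a leaf of $t$ after at most $h$ steps. This leaf is not a constant, since a mark has a root of positive arity. So one of $u_{j+1},\dots,u_{j+h}$ is related to a variable, which is live.

Taking $j=1,1+h,\dots,1+kh$ gives $k+1$ distinct marks. Their variables are distinct because no class contains two marks.
\end{proof}

This yields a bound on the length of a branch.

\begin{lemma}\label{few}
On every branch, Choose is applied at most $(|\Gamma|+|\Gamma|\,|E|)^2$ times.
\end{lemma}

\begin{proof}
Consider a finite initial part of a branch. When two cells are merged, we regard one of them, with its nodes, as surviving. If one of the two has been active in an earlier closed state, we let such a cell survive.

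Call a cell \emph{productive} if it is active in some closed state, and let $\nu$ be the number of productive cells. In the first closed state in which a cell is active, charge it the $k+1$ variables given by Lemma~\ref{occupy}. These belong to $\Gamma$ or to productive cells.

No variable is charged to two cells. Suppose $x$ is charged to $C$, and to $D$ in the same or a later closed state. In that state $x$ is related to a mark of $D$. It is also related to a mark of the cell into which $C$ has been merged, possibly $C$ itself. So that cell is $D$. If the two states are the same, then $C=D$. Otherwise our convention implies that $D$ was active in an earlier closed state, a contradiction. Therefore
\[
(k+1)\,\nu\;\le\;|\Gamma|+k\,\nu, \qquad\text{that is,}\qquad \nu\le|\Gamma| .
\]

By Lemma~\ref{occupy}, both nodes of a selected pair belong to $\Gamma$ or to productive cells. There are at most $|\Gamma|+|\Gamma|\,|E|$ such nodes. A resolved pair stays resolved as long as both its nodes survive, so no pair is selected twice.
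\end{proof}

Putting these lemmas together gives the main result of this section.

\begin{theorem}\label{main}
Unification modulo an $SO$-theory $E$ is finitary and in NP. If $E$ is also quasi-deterministic, then unification is unitary, and unifiability can be decided and a most general unifier computed in polynomial time. Both bounds hold with $E$ as part of the input.
\end{theorem}

\begin{proof}
Each application of Choose adds at most one cell. Each application of Descend or Merge that does not fail decreases the number of classes or of cells, and increases neither. By Lemma~\ref{few}, every branch therefore takes polynomial time. The branching is finite, so Lemma~\ref{correct} gives the first assertion.

If $E$ is quasi-deterministic, Choose has at most one branch. For $f=g$ only (a) is available. For $f\ne g$ only (b) is available, with at most one equation.
\end{proof}

Root pair repetitions are also harmless if the equations involved can be told apart before their short subterms are reached.

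\begin{defn}
An $SO$-theory is \emph{separated} if the following holds for any two equations with the same root pair: every non-root position common to a side of one and a side of the other carries a mark in both.
\end{defn}

\begin{theorem}\label{separated}
Unification modulo a separated $SO$-theory without root-stable equations is decidable in polynomial time.
\end{theorem}

\begin{proof}
The only branching is in the choice of an equation for a new cell with root pair $\{f,g\}$. We postpone this choice. Choose now creates an \emph{open cell}, whose \emph{candidates} are all the equations with that root pair. Its nodes are \emph{addresses} $(f,p)$ and $(g,p)$, created only when they become related to another node. The address $(f,p)$ stands for the subterm at $p$ of the side with root $f$. If one candidate is left, the open cell is at once replaced by an ordinary cell. If none is left, we fail.

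Descend at an address deletes the candidates that have the wrong symbol there, and then relates the arguments. Merge fails unless the two nodes have the same address in two cells with the same root pair. In that case it identifies the cells and intersects their sets of candidates, where an ordinary cell has one candidate.

These rules ensure that every address of an open cell is common to all its candidates. By separation, it denotes a mark in each of them. Whichever candidate is chosen, the remaining nodes of the cell are related to no other node. So the applicability of the rules does not depend on the choice. Each modified rule performs the original rule for all choices of candidates at once, and discards exactly the choices that fail. Thus the modified run represents all surviving branches of the original algorithm, and by Lemma~\ref{few} it takes polynomial time.

Finally, the test for cycles does not depend on the choice either. If a node of an open cell is not an address, then neither are its subterms. They all form singleton classes, so this node lies on no cycle. The edges between addresses are the same for all candidates. We may therefore pick any remaining candidates and test the resulting state.
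\end{proof}

We close the section with two sources of hardness. The first is a root-stable equation.

\begin{lemma}\label{hard1}
If an $SO$-theory has a root-stable equation whose root has arity at least $2$, then its unification problem is NP-hard.
\end{lemma}

\begin{proof}
Let the sides be $l=f(l_1,\dots,l_n)$ and $r=f(r_1,\dots,r_n)$. We use their variables as variables of $\Gamma$, and write $\alpha$ for their values in a solution.

For each Boolean variable $v$, introduce variables $v_1,\dots,v_n$ and the equation $f(v_1,\dots,v_n)\eqq l$. The element $l\alpha$ has exactly two decompositions. So the $v_i$ take either the values $l_i\alpha$, which we read as $v=0$, or the values $r_i\alpha$, which we read as $v=1$. By Lemma~\ref{rigid}(b), $l_i\alpha\ne r_i\alpha$ for every $i$. The constants are expressed by $v_1\eqq l_1$ and $v_1\eqq r_1$. For Boolean variables $u,v,y,z$ consider
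\[
f(u_1,v_2,\dots,v_n)\;\eqq\;f(y_1,z_2,\dots,z_n).
\]
This holds if $u=v$ and $y=z$. If $u\ne v$, the top on the left is not a top of a side: by Lemma~\ref{rigid}(b), its first two arguments would force that side to be both $l$ and $r$. So by (G2) the equation then holds exactly when $u=y$ and $v=z$. The case $y\ne z$ is symmetric. Hence, for every $\alpha$, the equation expresses $(u,v,y,z)\in\rho_1$.
\end{proof}

The second is a repeated root pair whose sides agree along paths down to the leaves.

\begin{lemma}\label{hard2}
Let $E$ be an $SO$-theory without root-stable equations. Let $l\approx r$ and $\tilde l\approx\tilde r$ be two of its equations, where $l,\tilde l$ have root $f$ and $r,\tilde r$ have root $g$. Suppose that
\begin{itemize}
\item[(a)] there are positions $p_1,p_2,p_3$, common to $l$ and $\tilde l$, that carry variables $x,x,y$ in $l$ and $\tilde x,\tilde y,\tilde y$ in $\tilde l$, with $x\ne y$ and $\tilde x\ne\tilde y$;
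\item[(b)] for every other side $s$ with root $f$, there is a proper prefix $o$ of $p_1$, common to $s$ and $l$, such that $s|_o$ is a mark whose root differs from that of $l|_o$.
\end{itemize}
Then $E$-unification is NP-hard.
\end{lemma}

\begin{proof}
Let $\pi$ be the linear term that has the symbols of $l$ at the proper prefixes of $p_1,p_2,p_3$, the variable $z_i$ at $p_i$, and fresh variables at its other leaves. Consider $\pi\eqq g(w_1,\dots,w_n)$ with fresh $w_j$.

In a solution, (G2) makes the top of $\pi$ a top of a side $s$ with root $f$. All symbols are injective, so $\pi$ and $s$ have equal values at their common positions. By (b) and Lemma~\ref{rigid}(a), $s$ is $l$ or $\tilde l$. Hence $z_1=z_2$ or $z_2=z_3$. Conversely, every such triple extends to a solution, since $l$ and $\tilde l$ are instances of $\pi$.

So we can express the relation ``$z_1=z_2$ or $z_2=z_3$'' on $A$. Represent $0$ by a variable $z$ and $1$ by $f(z,\dots,z)$; their values always differ. Applied to $(0,v,1)$, the relation forces $v\in\{0,1\}$. Its restriction to $\{0,1\}$ is $\rho_2$.
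\end{proof}

\section{Unification Modulo Random Theories}

In this section we show that small overlaps are typical when terms are counted by height. Fix a finite signature $\Sigma$ of maximal arity $a\ge2$, and let $q$ be the number of its symbols of arity $a$. Fix $k\ge2$ and $m\ge1$. Let $T_d$ be the set of terms of height at most $d$ over $\Sigma$ and $x_1,\dots,x_k$. The random theory $E_d$ has $m$ equations, whose $2m$ sides are drawn independently and uniformly from $T_d$. The equations are then renamed apart. An event holds \emph{almost always} if its probability tends to $1$ as $d\to\infty$.

We call $E_d$ \emph{tangled} if two of its equations have the same root pair, and a side of one has a common position of length $\lfloor d/2\rfloor$ with a side of the other. We state the theorem now and prove it after a series of claims.

\begin{theorem}\label{random}
For $\Sigma$, $k$ and $m$ as above, the following hold almost always.
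\begin{itemize}
\item[(i)] $E_d$ is an $SO$-theory. Hence $E_d$-unification is finitary and in NP.
\item[(ii)] If $E_d$ has no root-stable equation and is not tangled, then $E_d$-unification is in P. Otherwise it is NP-complete.
\item[(iii)] If $q\ge a$, then $E_d$ is not tangled. If $q=1$, then every equation is root-stable.
\item[(iv)] If $k\ge a$, then no finite convergent rewrite system over $\Sigma$ generates the congruence $=_{E_d}$.
\end{itemize}
\end{theorem}

Part (iii) covers every signature with $a=2$. In the cases it covers, root-stability alone decides between the alternatives of (ii), and the probability of the first alternative tends to $(1-1/q)^m$.

We first describe a random term. Put $N_j=|T_j|$. Then $N_0\ge2$ and $N_j\ge N_{j-1}^{\,a}$, so $N_j\ge2^{a^j}$. For $j\ge1$, let $\varepsilon_j$ be the probability that the root of a uniform member of $T_j$ is not a symbol of arity $a$. Then $\varepsilon_j<1$ and $\varepsilon_j\le(N_0+|\Sigma|)/N_{j-1}$. Hence $\kappa=\prod_{j\ge1}(1-\varepsilon_j)$ is positive. Given the root symbol, the arguments are independent and uniform in $T_{j-1}$. Put
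\[
b=\lceil2\log_2d\rceil+3,\qquad h=2b+1 .
\]

\begin{claim}\label{full}
Almost always, every position of length less than $d-b$ in every side carries a symbol of arity $a$.
\end{claim}

\begin{proof}
There are at most $2ma^d$ such positions. Each is a first exception on its branch with probability at most $(N_0+|\Sigma|)/N_b=O(2^{-d^2})$.
\end{proof}

From now on we condition on this event. The symbols at those positions are then independent and uniform among the $q$ symbols of arity $a$. The subterms at depth $d-b$, which we call \emph{blocks}, are uniform in $T_b$ and independent of each other and of those symbols. Every subterm at depth at most $d-h+1$ contains at least $a^b\ge d^2$ blocks.

We use the following estimate twice. Take at most three pairwise disjoint positions over $\{1,\dots,a\}$ in the sides. Suppose each has length $d-j$ for some $j\le3$, and prescribe a member of the corresponding $T_j$ there. All proper prefixes of these positions carry symbols of arity $a$ with probability at least $\kappa^3$. So all the prescriptions are met with probability at least $\eta=(\kappa/N_3)^3$, which does not depend on $d$.

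\begin{claim}\label{rich}
Almost always, for $j=1,2$, every member of $T_j$ occurs at depth $d-j$ below every position of length $d-h$ in every side.
\end{claim}

\begin{proof}
The blocks below a given position provide $d^2$ independent trials for a given term. The probability of an exception is therefore $O(a^d(1-\eta)^{d^2})$.
\end{proof}

Fix a symbol $f_0$ of arity $a$ and put $\tau(x)=f_0(x,\dots,x)$. When the conclusion of Claim~\ref{rich} holds, the marks are exactly the occurrences at depths $1,\dots,d-h$, and each contains $\tau(x)$ for every variable $x$ of its equation. As guards we take all \emph{non-linear} proper subterms of sides. In particular, every proper subterm that contains some $\tau(x)$ is a guard, and so every mark is one.

\begin{claim}\label{apart}
Almost always, $\{u\sim v'\}$ and $\{u'\sim v'\}$ are refuted for all distinct marks $u,v$.
\end{claim}

\begin{proof}
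Identifying the two copies of $E_d$ turns a refutation of the first set into one of the second, so we consider the first. By symmetry, assume that $v$ is at least as deep as $u$. If $v$ lies inside $u$, choose $i$ such that it does not lie inside $u|_i$. The closure either has a clash or relates $u|_i$ to $v'|_i$, and $u|_i$ and $v|_i$ are disjoint. So it suffices to refute $\{u\sim v'\}$ for disjoint proper occurrences of depth at most $d-h+1$, where $v$ is deeper than $u$ by some $\delta\ge0$.

Let $x$ and $y$ be variables of the equations of $u$ and $v$. For each block $v|_o$ of $v$, put $p=o\cdot1^{b-3}$ and consider the event
\[
v|_p=\tau(y),\qquad u|_{p\cdot1\cdot1^{\delta}}=\tau(x),\qquad u|_{p\cdot2\cdot1^{\delta}}=f_0(\tau(x),x,\dots,x).
\]
The three positions have depths $d-3$, $d-2$ and $d-2$, so the event has probability at least $\eta$. It depends only on $u|_o$ and $v|_o$. The events for different $o$ are therefore independent.

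Suppose one of them occurs and the closure has no clash. The subterms of $v$ along $p$ are guards, so $u|_p\sim\tau(y')$, and hence $u|_{p\cdot1}\sim y'\sim u|_{p\cdot2}$. The subterms of these two terms along $1^\delta$ are guards as well. So $\tau(x)\sim f_0(\tau(x),x,\dots,x)$, and hence $x\sim\tau(x)$. This gives a cycle.

Thus some pair is unrefuted with probability $O(a^{2d}(1-\eta)^{d^2})$, which tends to $0$.
\end{proof}

\begin{claim}\label{so}
Almost always, $E_d$ is an $SO$-theory with the above $h$ and guards.
\end{claim}

\begin{proof}
Every side contains all $k$ variables of its equation. Condition (S1) holds because $(k+2)h\le d-h$ for large $d$. The first half of (S3) is Claim~\ref{apart}. For the second half, the closure of $\{u\sim u'\}$ descends through guards to $\tau(x)\sim\tau(x')$, and so to $x\sim x'$.

For (S2), let $w$ be a guard with the same root as a side $s$. If $w$ occurs at depth less than $d-h$, its first argument is a mark of depth at least $2$. This mark is distinct from the first argument of $s$, and Claim~\ref{apart} applies. Otherwise $w$ has height at most $h$, and it has the same variable at two positions $p\ne o$. The proper subterms of $s$ at depth at most $h$ are marks. So the closure either has a clash or relates the distinct marks $s'|_p$ and $s'|_o$, and Claim~\ref{apart} applies again.
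\end{proof}

It remains to see how far two sides can agree.

\begin{claim}\label{branching}
Let $q\ge2$. If $q\ge a$, then almost always $E_d$ is not tangled. If $q<a$, then almost always the following holds: if $E_d$ is tangled and has no root-stable equation, then it satisfies the hypotheses of Lemma~\ref{hard2}.
\end{claim}

\begin{proof}
There are boundedly many pairs of sides. So we may fix the root symbols and consider one pair $l,\tilde l$ with the same root. Let $Z_j$ be the number of their common positions of length $j$. Then $Z_1=a$. Independently of the others, a non-root common position of length less than $d-b$ has $a$ common children with probability $1/q$, and none otherwise. So $Z_1,\dots,Z_{d-b}$ are distributed as the first generations of a Galton-Watson process that does not depend on $d$. Its offspring distribution is bounded and non-constant, with mean $\mu=a/q$.

We use two standard facts about such a process~\cite[Chapter~I]{AN}. If $\mu\le1$, it dies out with probability $1$. This gives the first assertion. If $\mu>1$, then with probability $1$ it either dies out or $Z_j/\mu^j$ tends to a positive limit. So in that case, almost always, $Z_{\lfloor d/2\rfloor}=0$ or $Z_{d-b}\ge\mu^{d/2}$.

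Suppose the latter holds. Consider two blocks at a common position, and prescribe a variable for each. Their leftmost branches have length $b$, carry the same function symbols and end in the prescribed variables with probability at least $(\kappa/N_0)^2q^{-b}=d^{-O(1)}$. There are at least $\mu^{d/2}$ independent trials. So almost always every pair of variables occurs at some common position of length $d$. This gives hypothesis~(a).

Choose $p_1$ as a function of $l$ and $\tilde l$ alone. Another side agrees with $l$ at all prefixes of $p_1$ of lengths $1,\dots,d-h$ with probability $q^{-(d-h)}$. So almost always there is a first disagreement among these prefixes, and it occurs at a mark. This gives hypothesis~(b).
\end{proof}

We can now prove Theorem~\ref{random}.

\begin{proof}
Part (i) follows from Claim~\ref{so} and Theorem~\ref{main}. Part (iii) follows from Claims~\ref{full} and~\ref{branching}.

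For (ii), suppose first that some equation is root-stable. Its root has arity $a\ge2$, so Lemma~\ref{hard1} applies. Now suppose that none is, so that $q\ge2$. If $E_d$ is not tangled, the positions in the definition of separation have length less than $d/2\le d-h$. They carry marks, so Theorem~\ref{separated} applies. If $E_d$ is tangled, Claim~\ref{branching} and Lemma~\ref{hard2} apply.

For (iv), let $k\ge a$. By Claim~\ref{rich}, every side contains the non-linear terms $\tau(x_i)$ and $f_0(f(x_1,\dots,x_a),x_1,\dots,x_1)$, for every $i$ and every $f$ of arity $a$. These terms and all proper subterms above them are guards. So Lemma~\ref{noconv} in the Appendix applies.
\end{proof}

\section{Appendix}

Call a non-root position of a side \emph{guarded} if all its non-empty proper prefixes carry guards.

\begin{lemma}\label{noconv}
Let $E$ be an $SO$-theory with an equation $l\approx r$ whose two root symbols have arity $a$ and whose variables include $x_1,\dots,x_a$. Suppose that each of $l$ and $r$ contains, at guarded positions, these variables and the term $f(x_1,\dots,x_a)$ for each of the two root symbols $f$. Then no finite convergent rewrite system over $\Sigma$ generates $=_E$.
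\end{lemma}

\begin{proof}
Suppose $R$ is such a system, and identify each element of $A$ with its normal form. A non-variable normal form displays one of its decompositions, which we call \emph{normal}.

Starting from the identity assignment $\alpha_0$, define assignments $\alpha_j$ as follows. The element $c_j=l\alpha_j$ has two decompositions, the tops of $l$ and $r$. Let $s^j=f_j(s^j_1,\dots,s^j_a)$ be the side whose top is not normal. Then the term
\[
t_j=f_j(s^j_1\alpha_j,\dots,s^j_a\alpha_j)
\]
has normal arguments and is reducible. Let $\alpha_{j+1}$ send $x_n$ to $s^j_n\alpha_j$ for $n\le a$, and agree with $\alpha_0$ elsewhere. Then $c_j$ is the value under $\alpha_{j+1}$ of $f_j(x_1,\dots,x_a)$, a proper subterm of $l$. So the $c_j$ have increasing ranks and are distinct.

Take $J$ larger than the size of every left-hand side of $R$. The term $t_J$ is an instance of some left-hand side $\lambda$. There is an $i<J$ such that $c_i$ is not the subterm of $t_J$ at any position of $\lambda$. Let $\varphi$ replace all occurrences of $c_i$ in a term by a fresh variable $z$. Then $\varphi(t_J)$ is still an instance of $\lambda$. The substitution $\psi=\{z\mapsto c_i\}$ undoes $\varphi$, so $\varphi$ takes normal forms to normal forms.

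Let $H(j)$ be the statement that the tuple $(f_j,\varphi(s^j_1\alpha_j),\dots,\varphi(s^j_a\alpha_j))$ is a top of a side. The term $\varphi(t_J)$ is reducible and has normal arguments. So for $j=J$ this tuple is a decomposition that is not normal, and $H(J)$ holds by (G2).

Suppose $H(j)$ holds with $i<j\le J$. Applying $\psi$ and Lemma~\ref{rigid}(b) shows that the side is $s^j$. Let $\gamma$ be the assignment. We claim that
\[
\varphi(u\alpha_j)=u\gamma \qquad\text{for every $u$ at a guarded position of $s^j$.}
\]
This holds at depth $1$. Suppose it holds for a guard $u$. Then $u\alpha_j$ has only one decomposition, so that decomposition is normal and $u\alpha_j\ne c_i$. Hence $\varphi$ acts on $u\alpha_j$ argument by argument. Since $u\gamma$ also has only one decomposition, the claim passes to the arguments of $u$.

Apply the claim to $x_1,\dots,x_a$ and to $f_{j-1}(x_1,\dots,x_a)$. It shows that the tuple in $H(j-1)$ is a decomposition of $\varphi(c_{j-1})$. If $j-1>i$, this decomposition is not normal, since otherwise applying $\psi$ would give $t_{j-1}=c_{j-1}$ as terms. So $H(j-1)$ holds by (G2). Continuing down to $j=i+1$, we obtain a decomposition of $\varphi(c_i)=z$. This contradicts Corollary~\ref{free}.
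\end{proof}

\end{document}
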